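# Can missing data slow down the collapsed Gibbs sampler for crossed random effects models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the relaxation time of the collapsed Gibbs sampler for two crossed random effects on a randomly observed table with its value $T$ on the expected table. The observation probabilities are arbitrary. With $n$ levels, the realized relaxation time lies between $T$ and $T+\sqrt{T\log n}$ up to constants, and the square root cannot be improved. If all probabilities are at most $n^{-\epsilon}$, it is of order exactly $T$. This gives a necessary and sufficient condition for scalability on sparse data. The proof uses an electrical network, a capacitary inequality, and a two-round exposure of the observations.

## 1 Introduction

Existing analyses of the collapsed Gibbs sampler under missingness identify particular mechanisms for which it is fast. In this paper, we ask how much the randomness of the missingness can matter for an arbitrary mechanism. The autoregression matrix of Ghosh and Zhong [6] still makes sense when the observation matrix is replaced by its expectation. Can the sampler be much slower, or much faster, than this deterministic matrix predicts?

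### 1.1 Crossed random effects models

The model is
$$Y_{ij}=a^{(0)}+a^{(1)}_i+a^{(2)}_j+e_{ij},\qquad 1\le i\le R,\quad 1\le j\le C.$$
The effects $a_i^{(1)},a_j^{(2)}$ and errors $e_{ij}$ are independent centered Gaussians with known variances $\sigma_1^2,\sigma_2^2,\sigma_E^2$, and $a^{(0)}$ has a flat prior. We assume $R,C\ge2$ and write $n=R+C$, $\lambda_A=\sigma_E^2/\sigma_1^2$, $\lambda_B=\sigma_E^2/\sigma_2^2$.

The plain Gibbs sampler is not scalable for this model [4]. Papaspiliopoulos, Roberts and Zanella [12] introduced the collapsed sampler and computed its rate under balanced levels. Random balanced designs were treated in [13] using [1]. Related results cover backfitting [5], couplings [2] and conjugate gradients [11]. The closest work is [6]. For $R\approx S^\rho$, $C\approx S^\kappa$ and about $S$ observations, it bounds the relaxation time when $\rho+\kappa/2<1$ and $\kappa+\rho/2<1$. The observation probabilities there must agree within a factor $1.52$, or be comparable and almost balanced.

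General concentration results for random graphs control a spectral gap additively. Oliveira [10], improving on Chung and Horn [3], obtains an error of order $\sqrt{\log n/d_{\min}}$, where $d_{\min}$ is the minimum expected degree. This preserves a gap $1/T$ only when $d_{\min}\gtrsim T^2\log n$. Le, Levina and Vershynin [7] allow bounded degrees, with error $O(d^{-1/2})$ after regularizing at the scale $d=n\max p_{ij}$. Multiplicative bounds are known in spectral sparsification [15], where each edge is sampled at a rate of at least $\log n$ times its effective resistance. Our comparison is multiplicative, assumes nothing about degrees or resistances, and uses only the fixed regularization supplied by the prior.

### 1.2 Missingness mechanism

Cell $(i,j)$ is observed when $Z_{ij}=1$, where the $Z_{ij}\sim\mathrm{Bern}(p_{ij})$ are independent. The *expected design* $P=(p_{ij})$ is any nonzero matrix with entries in $[0,1]$. We write $p_*=\max p_{ij}$, and $\bar N_v$ for the sum of $P$ over the row or column $v$. The realized design $Z$ may have empty rows and many connected components.

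### 1.3 Collapsed Gibbs sampling

The sampler integrates out $a^{(0)}$ and alternately updates the two vectors of effects. For a nonzero, nonnegative $R\times C$ matrix $W$ with row sums $d_i$ and column sums $d_j$, let $D_1=\mathrm{diag}(d_i+\lambda_A)$ and $D_2=\mathrm{diag}(d_j+\lambda_B)$. Let $\boldsymbol w^{(1)},\boldsymbol w^{(2)}$ be the probability vectors proportional to $d_i/(d_i+\lambda_A)$ and $d_j/(d_j+\lambda_B)$. Define
$$M(W)=(I_C-\boldsymbol w^{(2)}\mathbf 1^{\mathsf T})D_2^{-1}W^{\mathsf T}(I_R-\boldsymbol w^{(1)}\mathbf 1^{\mathsf T})D_1^{-1}W,\qquad t_{rel}(W)=\frac1{1-\rho(M(W))},$$
where $\rho(\cdot)$ is the spectral radius. By [6, Proposition 2.1], $t_{rel}(Z)$ is the relaxation time of the sampler. We set $t_{rel}(0)=1$ and
$$T=t_{rel}(P).$$

### 1.4 Main results

In this subsection $\lambda_A,\lambda_B$ are fixed, and $K$ is a constant depending only on them. The first result holds for every $P$.

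**Theorem 1.1.** *For every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\frac{T}{Ku}\le t_{rel}(Z)\le K\left(uT+\sqrt{p_*T\log n}+\sqrt{\frac{\log n}{\log(e/p_*)}}\right).\tag{1.1}$$

*Proof.* Combine Proposition 2.1 with Theorems 3.1 and 3.2, increasing $u$ there by an absolute constant. ∎

The second result concerns sparse data, which includes the range $\rho+\kappa>1$ of [6].

**Theorem 1.2.** *Let $n\to\infty$ with $p_*\le n^{-\epsilon}$ for a fixed $\epsilon>0$. Then $t_{rel}(Z)/T$ and $T/t_{rel}(Z)$ are bounded in probability.*

*Suppose also that $\sum_i\min(1,\bar N_i)\to\infty$ and $\sum_j\min(1,\bar N_j)\to\infty$. Then there is a constant $\xi$ with $\mathbb P(t_{rel}(Z)\le\xi)\to1$ if and only if $T$ is bounded.*

*Proof.* Both $p_*\log n$ and $\log n/\log(e/p_*)$ are at most $1/\epsilon$. So (1.1) gives the first assertion and the "only if" part. If $T$ is bounded, then $h\to\infty$ in Theorem 3.1, and that theorem with $u=1$ gives the "if" part. ∎

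The third result shows that both square roots in (1.1) are needed, even when a fixed design loses observations completely at random.

**Theorem 1.3.** *Let $n$ be sufficiently large, $0<p\le\frac12$, and $1\le t_0\le\max(1,p\log n)$. There is a $\{0,1\}$-valued design $Z_0$ with $n$ levels such that $t_{rel}(Z_0)\le Kt_0$ and $t_{rel}(pZ_0)\le Kt_0$, while for $P=pZ_0$, with probability at least $1-1/n$,*
$$t_{rel}(Z)\ge\frac1K\left(\sqrt{p\,t_0\log n}+\sqrt{\frac{\log n}{\log(e/p)}}\right).$$

*Proof.* Combine Propositions 2.1 and 2.2 with Theorem 3.3. ∎

*Remark.* The restriction on $t_0$ loses nothing, since the middle term of (1.1) is at most $T$ when $T\ge p_*\log n$. Taking $t_0=1$ shows that the sparsity assumption of Theorem 1.2 is optimal: whenever $p_*=n^{-o(1)}$, there are designs with $T$ bounded and $t_{rel}(Z)\to\infty$ in probability.

We record three applications. The bounds on $T$ are verified in Sect. 2.

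1. **Losing data from a fixed design.** If a design has relaxation time $t_0$ and each observation is kept with the same probability, then $T\le Kt_0$. Hence $t_{rel}(Z)=O_{\mathbb P}(t_0+\sqrt{t_0\log n})$. The worst possible slowdown is a factor of order $\sqrt{\log n}$.

2. **Arbitrary popularity.** If $\alpha_i\beta_j\le p_{ij}\le\Upsilon\alpha_i\beta_j$ for any nonnegative weights, then $T\le K\Upsilon$. In particular, the conclusions of [6, Theorems 1.1–1.3] hold for every $\Upsilon$ and all $\rho,\kappa\in(0,1]$ with $\rho+\kappa>1$, without any balancedness.

3. **Localized preferences.** Suppose that $P$ is entrywise within a fixed factor of a matrix $P^\circ$ with constant row sums, constant column sums and total $S$. Let $t_{aux}$ be the relaxation time of the column–row–column random walk with weights $P^\circ$. Then $T\asymp\min\{1+S/R,\ 1+S/C,\ t_{aux}\}$. In the sparse regime this is also the order of $t_{rel}(Z)$, even when it diverges and even when $Z$ is disconnected.

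Sect. 2 translates the problem into one about an electrical network. Sect. 3 analyzes that network, and Sect. 4 discusses the results.

## 2 Relaxation time and an electrical network

Let $V$ be the disjoint union of the rows and columns, and let $V^+=V\cup\{g_1,g_2\}$. Join row $i$ to column $j$ with conductance $W_{ij}$. Join every row to $g_1$, and every column to $g_2$, with conductance $1$. The energy of $x\in\mathbb R^{V^+}$ is
$$\mathcal E_W(x)=\sum_{i,j}W_{ij}(x_i-x_j)^2+\sum_i(x_i-x_{g_1})^2+\sum_j(x_j-x_{g_2})^2 .$$

For a measure $\mu$ on $V^+$, put $\mathrm{Var}_\mu(x)=\min_a\sum_v\mu(v)(x_v-a)^2$. Let $\mathrm{vol}_W$ be the measure with mass $d_v$ at $v\in V$ and no mass at $g_1,g_2$, and abbreviate $\mathrm{Var}_{\mathrm{vol}_W}$ to $\mathrm{Var}_W$. For $W\ne0$ the network is connected, and we define
$$\Pi(W,\mu)=\max_{x\text{ nonconstant}}\frac{\mathrm{Var}_\mu(x)}{\mathcal E_W(x)},\qquad \Pi(W)=\Pi(W,\mathrm{vol}_W).$$
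We set $\Pi(0)=0$.

**Proposition 2.1.** *With $\lambda_-=\min(1,\lambda_A,\lambda_B)$ and $\lambda_+=\max(1,\lambda_A,\lambda_B)$,*
$$\frac{1+\Pi(W)}{3\lambda_+}\le t_{rel}(W)\le\frac{1+\Pi(W)}{\lambda_-}.$$

*Proof.* See Appendix A.1. ∎

**Proposition 2.2.** *If $aW\le W'\le bW$ entrywise with $0<a\le1$, then $\Pi(W')\le(b/a)\Pi(W)$. If $W_{ij}=\alpha_i\beta_j$, then $\Pi(W)\le1$.*

*Proof.* The first claim follows from $\mathrm{Var}_{W'}\le b\,\mathrm{Var}_W$ and $\mathcal E_{W'}\ge a\,\mathcal E_W$. For the second, let $\bar x$ be the $\alpha$-weighted mean of $x$ over the rows. Then $\sum_{i,j}W_{ij}(x_i-x_j)^2=\sum_{v\in V}d_v(x_v-\bar x)^2$. ∎

These propositions give the bounds in the first two applications. In the third, the formula for $M$ reduces to the rate found in [12],
$$\rho(M(P^\circ))=\frac{S}{S+R\lambda_A}\cdot\frac{S}{S+C\lambda_B}\cdot\Big(1-\frac1{t_{aux}}\Big),$$
and Proposition 2.2 transfers the resulting order to $P$.

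## 3 Analysis of the network

From now on all constants are absolute. Set
$$\tau=1+\Pi(P),\qquad h=\min\Big\{\sum_i\min(1,\bar N_i/\tau),\ \sum_j\min(1,\bar N_j/\tau)\Big\}.$$

**Theorem 3.1.** *There are $K,c>0$ such that, for every $u\ge1$,*
$$\Pi(Z)\le K\left(u\tau+\sqrt{p_*\tau\log n}+\sqrt{\frac{\log n}{\log(e/p_*)}}\right)$$
*except with probability at most $Ke^{-u}(e^{-ch}+1/n)$.*

**Theorem 3.2.** *For every $u\ge1$, we have $1+\Pi(Z)\ge\tau/(640u)$ with probability at least $1-3e^{-u}$.*

**Theorem 3.3.** *For $n,p,t_0$ as in Theorem 1.3, there is a $\{0,1\}$-valued $Z_0$ with $n$ levels and $\Pi(Z_0)\le22t_0$ such that, for $P=pZ_0$, with probability at least $1-1/n$,*
$$1+\Pi(Z)\ge\frac1{128}\max\left\{\sqrt{p\,t_0\log n},\ \sqrt{\frac{\log n}{\log(e/p)}}\right\}.$$

These are proved in Sects. 3.2–3.4, after some preparation.

### 3.1 Preparatory results

For disjoint nonempty $A,B\subset V^+$, define
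$$\mathrm{cap}_W(A,B)=\min\{\mathcal E_W(x):x=1\text{ on }A,\ x=0\text{ on }B\}.$$
Truncation does not increase energy. So a minimizer can be taken with values in $[0,1]$, and for $b>0$,
$$x\ge a+b\text{ on }A,\quad x\le a\text{ on }B\quad\Longrightarrow\quad\mathcal E_W(x)\ge b^2\,\mathrm{cap}_W(A,B).\tag{3.1}$$

Given any cell $(i,j)$, any two vertices are joined by a path of length at most five that uses only that cell and edges at $g_1,g_2$. Apply Cauchy–Schwarz along this path and average over cells with weights proportional to $W_{ij}$. This gives
$$\mathrm{cap}_W(A,B)\ge\tfrac15\min\Big(1,\sum_{i,j}W_{ij}\Big).\tag{3.2}$$

The next inequality is of the type introduced by Maz'ya [8]; see also Schild [14].

**Lemma 3.1** (Miller, Walkington and Wang [9, Theorem 6.5]). *Let $W\neq0$, and let $\Phi$ be the maximum of $\min(\mu(A),\mu(B))/\mathrm{cap}_W(A,B)$ over disjoint nonempty $A,B\subset V^+$. Then $\Phi/2\le\Pi(W,\mu)\le4\Phi$.*

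The statement in [9] has constants $1$ and $4$, with $(\mu(A)^{-1}+\mu(B)^{-1})^{-1}$ in place of the minimum. It assumes positive masses, and zero masses follow by continuity.

We use the following standard Chernoff bounds.

**Lemma 3.2.** *Let $F=\sum_ea_eX_e$ with independent $X_e\sim\mathrm{Bern}(q_e)$ and $|a_e|\le1$. Then $\mathbb Ee^{\theta(F-\mathbb EF)}\le\exp(\theta^2\sum_e q_ea_e^2)$ for $|\theta|\le1$. If all $a_e\ge0$, then*
$$\mathbb P(F\ge2\mathbb EF+z)\le e^{-z},\qquad\mathbb P(F\le\mathbb EF/2)\le e^{-\mathbb EF/8}.$$

Next, a fixed capacity is unlikely to fall far below its value in the expected design.

**Lemma 3.3.** *Let $X$ have independent entries $X_{ij}\sim\mathrm{Bern}(q_{ij})$ with $q_{ij}\ge p_{ij}/2$. For fixed disjoint nonempty $A,B\subset V^+$,*
$$\mathbb P\big(\mathrm{cap}_X(A,B)<\tfrac1{60}\mathrm{cap}_P(A,B)\big)\le5\exp\big(-\mathrm{cap}_P(A,B)/4096\big).$$

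*Proof.* See Appendix A.2. ∎

We view a $\{0,1\}$-valued matrix $X$ as a bipartite graph on $V$. We write $X[U]$ for the subgraph induced by $U$, and $e_X(U)$ for its number of edges. The set $U$ together with its neighbors is $\Gamma_X(U)\subset V$. The last lemma says that dense connected sets have large expected volume.

**Lemma 3.4.** *Let $L\ge\log n$, $s\ge4$ and $s^2\log(e/p_*)\ge32L$. With probability at least $1-e^{-L}$, every nonempty $U\subset V$ with $Z[U]$ connected and $e_Z(U)\ge s|U|$ satisfies*
$$\mathrm{vol}_P(U)\ge c_0\max\{e_Z(U),\ s^2/p_*\},\qquad c_0=e^{-64}.$$

*Proof.* See Appendix A.3. ∎

### 3.2 Upper bound

*Proof of Theorem 3.1.* By Lemma 3.1, a slow design contains two sets with large volume and small capacity. There are too many sets for a direct union bound. We split $Z$ into two independent rounds, use one to produce a short list of candidate sets, and use the other to bound their capacities.

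Let $Z',Z''$ be independent, with independent Bernoulli entries of means $1-\sqrt{1-p_{ij}}\ge p_{ij}/2$. We may take $Z=\max(Z',Z'')$ entrywise. Let $c_1=1/40960$. Choose $K_1$ sufficiently large, then $K_2$ sufficiently large in terms of $K_1$, and set
$$L=u+\log n,\qquad t=K_2\left(u\tau+\sqrt{p_*\tau L}+\sqrt{\frac L{\log(e/p_*)}}\right),\qquad s=\frac t{1024}.$$
Since $\sqrt{u\tau}\le u\tau$, it suffices to prove $\Pi(Z)\le4t$ with the stated probability. Our choices ensure that Lemma 3.4 applies and that
$$s\ge\tau,\qquad c_0s^2/p_*\ge K_1\tau L.\tag{3.3}$$

**Step 1: masses at $g_1$ and $g_2$.** Let $\nu$ agree with $\mathrm{vol}_P$ on $V$, and put
$$\nu(g_1)=\sum_i\min(\bar N_i,\tau),\qquad\nu(g_2)=\sum_j\min(\bar N_j,\tau).$$
Transposing if necessary, assume that $\tau h=\nu(g_1)\le\nu(g_2)$. For every row $i$ and real $a$,
$$\min(\bar N_i,\tau)(x_{g_1}-a)^2\le2\bar N_i(x_i-a)^2+2\tau(x_i-x_{g_1})^2,$$
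and similarly for columns. Hence $\mathrm{Var}_\nu\le3\mathrm{Var}_P+2\tau\mathcal E_P\le5\tau\mathcal E_P$.

Write $\omega(A,B)=\min(\nu(A),\nu(B))/\tau$. Lemma 3.1 gives $\mathrm{cap}_P(A,B)\ge\omega(A,B)/10$. Call $(A,B)$ *$X$-good* if $\mathrm{cap}_X(A,B)\ge c_1\omega(A,B)$. By Lemma 3.3, for $X\in\{Z,Z',Z''\}$ and fixed $A,B$,
$$\mathbb P\big((A,B)\text{ is not }X\text{-good}\big)\le5e^{-c_1\omega(A,B)}.\tag{3.4}$$

**Step 2: five likely events.** Let $H$ be the set of rows with $\bar N_i\ge\tau$, and let $H^c$ be the remaining rows. Then $|H|\le h$ and $\mathrm{vol}_P(H^c)\le\tau h$. Consider the following events.

- (E1) $\mathrm{vol}_Z(A)\le2\,\mathrm{vol}_P(A)+2h+u$ for every $A\subset H$ and for $A=H^c$. In particular, $\mathrm{vol}_Z(H^c)\le4\tau h+u$.
- (E2) Every disjoint pair $A,B\subset H$ with $\omega(A,B)\ge3(h+u)/c_1$ is $Z$-good.
- (E3) If $h\ge K_1u$, then $(\{g_1\},\{g_2\})$ is $Z$-good.
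- (E4) The conclusion of Lemma 3.4 holds.

By Lemma 3.2, (3.4) and Lemma 3.4, their failure probabilities are at most
$$(2^h+1)e^{-2h-u},\qquad5\cdot3^he^{-3(h+u)},\qquad5e^{-u-c_1h/2},\qquad e^{-u}/n.$$

For $X\in\{Z',Z''\}$, let $\mathcal R_X$ be the set of rows with degree at least $s$ in $X$. Call a nonempty $A\subset V$ *$X$-admissible* if, with $\omega=\omega(A,\{g_1\})=\min(\mathrm{vol}_P(A)/\tau,h)$:

- (a) $\omega\ge\omega_0:=\min(h,K_1L)$;
- (b) $|\Gamma_X(A)|\le c_1\omega/4$;
- (c) every component of $X[A]$ meets $\mathcal R_X$, and the number $r$ of components satisfies $r\log(1+|\mathcal R_X|)\le c_1\omega/4$.

The fifth event is:

- (E5) If $h\ge K_1u$, then $(A,\{g_1\})$ is $Z$-good for every $A$ that is $Z'$-admissible or $Z''$-admissible.

To bound its failure probability, condition on $X$ and count the $X$-admissible sets with $\ell-1\le\omega<\ell$. Specify one root in $\mathcal R_X$ for each component. By (c), there are at most $e^{c_1\ell/4}$ possible sets of roots. Then repeatedly take the first unexamined $X$-neighbor of the part of $A$ found so far, and record whether it belongs to $A$. This recovers $A$, and by (b) it uses at most $c_1\ell/4$ bits. So there are at most $e^{c_1\ell/2}$ such sets.

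The other round is independent of $X$, and a pair that is good for it is $Z$-good by monotonicity. By (3.4), when $h\ge K_1u$ the event (E5) fails with probability at most
$$10\sum_{\ell>\omega_0}e^{c_1\ell/2-c_1(\ell-1)}\le Ke^{-c_1\omega_0/2}\le K\big(e^{-u-c_1h/4}+e^{-L}\big).$$
Thus (E1)–(E5) hold with the probability required by the theorem. The rest of the proof is deterministic.

**Step 3: a slow potential.** Assume (E1)–(E5), and suppose that $\Pi(Z)>4t$. By Lemma 3.1 there are sets $A_0,B_0$ and $x:V^+\to[0,1]$, equal to $1$ on $A_0$ and $0$ on $B_0$, such that
$$\mathcal E:=\mathcal E_Z(x)<\frac mt\le\frac m{K_2\tau},\qquad m:=\min(\mathrm{vol}_Z(A_0),\mathrm{vol}_Z(B_0)).\tag{3.5}$$
By (3.2), $m>t/5$. Let
$$U_+=\{v\in V:x_v\ge7/8\},\qquad U_-=\{v\in V:x_v\le1/8\}.$$
At least $m/2$ edges of $Z$ touch $A_0$, and likewise for $B_0$. At most $64\mathcal E\le m/4$ edges have $|x_i-x_j|>1/8$. Hence
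$$e_Z(U_+)\ge m/4,\qquad e_Z(U_-)\ge m/4.\tag{3.6}$$

**Step 4: the case $m\ge K_1\tau(h+u)$.** Every edge has one end in a row. So (3.6) and (E1) give
$$m/4\le\mathrm{vol}_Z(H\cap U_\pm)+\mathrm{vol}_Z(H^c)\le2\,\mathrm{vol}_P(H\cap U_\pm)+6\tau(h+u).$$
For $K_1\ge48/c_1$, it follows that
$$\omega(H\cap U_+,H\cap U_-)\ge\frac m{16\tau}\ge\frac{3(h+u)}{c_1}.$$
By (E2) and (3.1), $\mathcal E\ge(3/4)^2c_1m/(16\tau)$. This contradicts (3.5).

**Step 5: the case $m<K_1\tau(h+u)$.** Since $m>K_2u\tau/5$, for $K_2\ge10K_1^2$ we have
$$h\ge K_1u,\qquad m\le2K_1\tau h.\tag{3.7}$$
By (E3), (3.1) and (3.5),
$$c_1h(x_{g_1}-x_{g_2})^2\le\mathcal E\le2K_1h/K_2,$$
so $|x_{g_1}-x_{g_2}|\le1/4$. Replacing $x$ by $1-x$ if necessary, we may assume that $x_{g_1},x_{g_2}\le5/8$.

Each $v\in\Gamma_Z(U_+)$ now contributes at least $1/64$ to $\mathcal E$. If $x_v\ge3/4$, it does so through its edge to $g_1$ or $g_2$. Otherwise it does so through an edge to $U_+$. These edges are distinct, so
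$$|\Gamma_Z(U_+)|\le64m/t.\tag{3.8}$$

By (3.6), one round $X\in\{Z',Z''\}$ has $e_X(U_+)\ge m/8$. Call a component $F$ of $X[U_+]$ *dense* if $e_X(F)\ge s|F|$. By (3.8), the other components contain at most $s|U_+|\le m/16$ edges. The dense components therefore contain at least $m/16$ edges. By (E4) and (3.3), each of them satisfies
$$\mathrm{vol}_P(F)\ge\max\{c_0e_X(F),\ K_1\tau L\}.\tag{3.9}$$

Collect dense components one at a time until their total $P$-volume reaches $\tau h$ or none remain. Let $A$ be their union, $r\ge1$ their number, and $\omega=\omega(A,\{g_1\})$. By (3.7) and (3.9),
$$\omega\ge c_2m/\tau,\qquad c_2=\min\{c_0/16,\ 1/(2K_1)\}.\tag{3.10}$$

We check that $A$ is $X$-admissible. Condition (a) follows from (3.9). Condition (b) follows from (3.8), (3.10) and $t\ge K_2\tau$. For (c), every dense component contains a row of $X$-degree at least $s$. Moreover, by (E1), (3.3) and (3.7),
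$$|\mathcal R_X|\le|H|+\mathrm{vol}_Z(H^c)/s\le6h.$$
Since $1+|\mathcal R_X|\le n$ and $h\ge K_1$, for large $K_1$ we obtain
$$\log(1+|\mathcal R_X|)\le\min\{L,\log(1+6h)\}\le c_1\omega_0/8\le c_1\omega/8.$$
The first $r-1$ components have total $P$-volume at most $\tau\omega$. Hence (3.9) gives
$$(r-1)\log(1+|\mathcal R_X|)\le(r-1)L\le\omega/K_1\le c_1\omega/8.$$
Adding the last two displays proves (c).

By (E5), $(A,\{g_1\})$ is $Z$-good. Since $x\ge7/8$ on $A$ and $x_{g_1}\le5/8$, (3.1) and (3.10) give $\mathcal E\ge c_1c_2m/(16\tau)$. This again contradicts (3.5). ∎

### 3.3 Lower bound

*Proof of Theorem 3.2.* We may assume $\tau\ge640u$, so that $\Pi(P)\ge\tau/2$. By Lemma 3.1 there are $A,B$ with
$$m:=\min(\mathrm{vol}_P(A),\mathrm{vol}_P(B))\ge\tau\gamma/8,\qquad\gamma:=\mathrm{cap}_P(A,B).$$
Let $S=\sum_{i,j}p_{ij}$. By (3.2), $S\ge m\ge\tau\min(1,S)/40$. This forces $S>1$, so $\gamma\ge1/5$ and $m\ge16u$.

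Let $x$ be a $[0,1]$-valued minimizer for $\gamma$. Apply Lemma 3.2 to $\mathrm{vol}_Z(A)/2$, to $\mathrm{vol}_Z(B)/2$, and to the random part of $\mathcal E_Z(x)$. Except with probability $2e^{-m/16}+e^{-u}\le3e^{-u}$, both volumes are at least $m/2$ and
$$\mathrm{cap}_Z(A,B)\le\mathcal E_Z(x)\le2\gamma+u\le7u\gamma.$$
Lemma 3.1 then gives $\Pi(Z)\ge m/(28u\gamma)\ge\tau/(224u)$. ∎

### 3.4 Extremal designs

*Proof of Theorem 3.3.*

**Step 1: the design.** Fix integers $1\le b\le k\le n^{1/4}$. Take $J=\lfloor n/(2k)\rfloor-1$ disjoint, fully observed $k\times k$ blocks. Add $b$ central columns observed in every block row, and $b$ central rows observed in every block column. Pad with empty rows to obtain a design $Z_0$ with $n$ levels.

Given $x$, let $\alpha$ and $\beta$ be its means over the central columns and the central rows. The cells in the central columns have energy
$$E_1=b\sum_{\text{block rows }i}(x_i-\alpha)^2+Jk\sum_{\text{central columns }j}(x_j-\alpha)^2.$$
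The cells in the central rows have the analogous energy $E_2$, with $\beta$ in place of $\alpha$. Summing
$$(\alpha-\beta)^2\le3\{(x_i-\alpha)^2+(x_i-x_j)^2+(x_j-\beta)^2\}$$
over block cells gives $Jk^2(\alpha-\beta)^2\le3(k/b)\mathcal E_{Z_0}(x)$. Block levels have degree at most $2k$, and central levels have degree $Jk$. Therefore
$$\sum_vd_v(x_v-\alpha)^2\le\frac{2k}bE_1+\frac{4k}bE_2+6Jk^2(\alpha-\beta)^2\le\frac{22k}b\mathcal E_{Z_0}(x).$$
Thus $\Pi(Z_0)\le22k/b$.

**Step 2: detached blocks.** Call a block *$m$-detached* if $Z$ retains at least $m$ of its cells and none of the $2kb$ cells linking it to central levels. The indicator of such a block has energy $2k$, and the block has volume at least $2m$. By Lemma 3.1, two such blocks force $\Pi(Z)\ge m/(2k)$.

The blocks are independent and $J\ge n^{3/4}/3$. So if each is $m$-detached with probability at least $n^{-1/2}/2$, then for large $n$ at least two are, with probability at least $1-1/n$.

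Write $a_1=\sqrt{pt_0\log n}$ and $a_2=\sqrt{\log n/\log(e/p)}$. We may assume that the larger exceeds $128$.

If $a_2\ge a_1$, take $k=b=\lfloor a_2/3\rfloor$. A block is $k^2$-detached with probability $p^{k^2}(1-p)^{2k^2}\ge p^{3k^2}\ge n^{-1/3}$. This gives $\Pi(Z)\ge k/2\ge a_2/128$.

If $a_1>a_2$, then $p\log n>1$, so $t_0\le p\log n$ and $a_1\le p\log n$. Take $k=\lfloor a_1/(16p)\rfloor\le\log n$ and $b=\lceil k/t_0\rceil$. Then $k/b\le t_0$ and
$$pkb\le pk^2/t_0+pk\le\tfrac18\log n.$$
All links of a block are missing with probability $(1-p)^{2kb}\ge e^{-4pkb}\ge n^{-1/2}$. Independently, the block retains at least $pk^2/2$ cells with probability at least $1-e^{-pk^2/8}\ge1/2$. This gives $\Pi(Z)\ge pk/4\ge a_1/128$. ∎

## 4 Conclusions and discussions

On sparse data, the order of the relaxation time is determined by the missingness mechanism, whatever its inhomogeneity and however few observations each level receives. On denser data, chance can cost a factor of order $\sqrt{\log n}$ and no more.

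The examples suggest why a square root appears. Regularization neutralizes small, loosely attached sets, as Zhang and Rohe [16] observed for spectral clustering. A detached block with relaxation time $t$ must hold about $t^2$ observations. For $p=1/2$, detaching it has probability about $\exp(-ct^2/T)$, and there are nearly $n$ opportunities.

The relaxation time depends on the data only through $Z$. Theorem 1.1 therefore also applies under informative missingness, provided that cells are observed independently given the responses and effects. One takes $P$ to be the matrix of conditional probabilities. This concerns the speed of the sampler and does not correct selection bias.

We have not optimized the constants, which are large, and we have kept the variances fixed. Lemma 3.4 uses that each cell holds at most one observation. Replicated cells and models with more than two factors are not covered.

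## Appendix A. Some proofs

### A.1 Proof of Proposition 2.1

The case $W=0$ is trivial. Otherwise the matrices
$$H_1=D_1-\frac{\lambda_A}R\mathbf 1\mathbf 1^{\mathsf T},\qquad H_2=D_2-\frac{\lambda_B}C\mathbf 1\mathbf 1^{\mathsf T}$$
are positive definite, with $H_1\mathbf 1=W\mathbf 1$ and $H_2\mathbf 1=W^{\mathsf T}\mathbf 1$.

Let $B_1=(I_R-\boldsymbol w^{(1)}\mathbf 1^{\mathsf T})D_1^{-1}W$. Then $B_1\mathbf 1=0$ and $\mathbf 1^{\mathsf T}B_1=0$, so
$$H_1B_1=D_1B_1=W-D_1\boldsymbol w^{(1)}\mathbf 1^{\mathsf T}D_1^{-1}W.$$
The vector $D_1\boldsymbol w^{(1)}$ is proportional to $W\mathbf 1=H_1\mathbf 1$. Hence $B_1y$ and $H_1^{-1}Wy$ differ by a constant vector for every $y$. The same holds for the other factor of $M=M(W)$. Thus $M$ and $M'=H_2^{-1}W^{\mathsf T}H_1^{-1}W$ induce the same map modulo constants, while $M\mathbf 1=0$ and $M'\mathbf 1=\mathbf 1$.

The matrix $M'$ is similar to $G^{\mathsf T}G$, where $G=H_1^{-1/2}WH_2^{-1/2}$. Let $\zeta_1\ge\zeta_2\ge\cdots$ be the singular values of $G$. For $x\in\mathbb R^V$, with means $\bar x_1,\bar x_2$ over rows and columns, put
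$$\Lambda(x)=\lambda_A\sum_i(x_i-\bar x_1)^2+\lambda_B\sum_j(x_j-\bar x_2)^2,$$
$$\mathcal Q(x)=x^{\mathsf T}\begin{pmatrix}H_1&-W\\-W^{\mathsf T}&H_2\end{pmatrix}x=\sum_{i,j}W_{ij}(x_i-x_j)^2+\Lambda(x).$$
The form $\mathcal Q$ is nonnegative and vanishes exactly on constants. Its eigenvalues relative to $\mathrm{diag}(H_1,H_2)$ are the numbers $1\pm\zeta_k$, together with $|R-C|$ ones. So $\zeta_1=1>\zeta_2$ and $\rho(M)=\zeta_2^2$. By the variational principle,
$$\frac1{1-\zeta_2}=\max_{x\text{ nonconstant}}\frac{\mathrm{Var}_W(x)+\Lambda(x)}{\mathcal Q(x)}.$$

Now $\mathcal Q(x)$ lies between $\lambda_-$ and $\lambda_+$ times the minimum of $\mathcal E_W$ over $x_{g_1},x_{g_2}$. Since $0\le\Lambda\le\mathcal Q$,
$$\frac{\Pi(W)}{\lambda_+}\le\frac1{1-\zeta_2}\le1+\frac{\Pi(W)}{\lambda_-}.$$
Finally, $t_{rel}(W)=1/(1-\zeta_2^2)$ is at least $1$ and lies between $\frac12(1-\zeta_2)^{-1}$ and $(1-\zeta_2)^{-1}$. Both bounds follow. ∎

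### A.2 Proof of Lemma 3.3

Let $Q=(q_{ij})$ and $\gamma=\mathrm{cap}_Q(A,B)\ge\frac12\mathrm{cap}_P(A,B)$. Let $x$ and $y$ be $[0,1]$-valued minimizers for $\mathrm{cap}_Q(A,B)$ and $\mathrm{cap}_X(A,B)$. Note that $x$ is deterministic. Since $y-x$ vanishes on $A\cup B$, the bilinear form of $\mathcal E_Q$ satisfies $\mathcal E_Q(x,y)=\gamma$. Hence
$$\gamma=\mathcal E_X(x,y)-\sum_{i,j}\eta_{ij}(y_i-y_j),\qquad\eta_{ij}=(X_{ij}-q_{ij})(x_i-x_j).$$

Let $r_i$, $r_j$ and $r_0$ be the row sums, column sums and total sum of $\eta$. Write
$$y_i-y_j=(y_i-y_{g_1})+(y_{g_1}-y_{g_2})+(y_{g_2}-y_j).$$
For $|z|\le1$ we have $|rz|\le4z^2+\psi(r)$, where $\psi(r)=\min(|r|,r^2/16)$. Therefore
$$\gamma\le\sqrt{\mathcal E_X(x)\mathcal E_X(y)}+4\mathcal E_X(y)+\sum_i\psi(r_i)+\sum_j\psi(r_j)+|r_0|.\tag{A.1}$$

Put $b_i=\sum_jq_{ij}(x_i-x_j)^2$, so that $\mathbb Er_i^2\le b_i$ and $\sum_ib_i\le\gamma$. On $[0,\infty)$, the function $e^a-1-a$ is increasing and at most $2(\cosh a-1)$. With $\theta=1/64$, Lemma 3.2 gives
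$$\mathbb Ee^{\theta\psi(r_i)}\le1+\frac{\theta b_i}{16}+2(e^{\theta^2b_i}-1)\le\exp\Big(\frac{\theta b_i}{16}+2\theta^2b_i\Big)=e^{3\theta b_i/32}.$$
The row sums are independent, so $\mathbb P(\sum_i\psi(r_i)\ge\gamma/8)\le e^{-\gamma/2048}$. The same holds for columns. Lemma 3.2 also gives
$$\mathbb P(|r_0|\ge\gamma/4)\le2e^{-\gamma/64},\qquad\mathbb P(\mathcal E_X(x)\ge3\gamma)\le e^{-\gamma}.$$
These four events have total probability at most $5e^{-\gamma/2048}$. Outside them, (A.1) gives $\gamma/2\le\sqrt{3\gamma\,\mathcal E_X(y)}+4\mathcal E_X(y)$, which forces $\mathcal E_X(y)\ge\gamma/30$. ∎

### A.3 Proof of Lemma 3.4

We first bound a sum over the trees $F$ with $k$ vertices in the complete bipartite graph on $V$. For every $a>0$,
$$\sum_Fe^{-\mathrm{vol}_P(F)/a}\prod_{e\in F}\frac{p_e}a\le n.\tag{A.2}$$
To see this, consider a branching process with types in $V$. An individual of type $v$ has, independently for each type $w$ on the other side, a $\mathrm{Poisson}(p_{vw}/a)$ number of children of type $w$. Started from any vertex of $F$, the process has family tree $F$ with probability equal to the summand in (A.2). These probabilities sum to at most one for each of the $n$ starting types.

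Now suppose that $U$ violates the conclusion, with $|U|=k$ and $e_Z(U)=m$. Since $sk\le m\le k^2/4$, we have $y:=m/s^2\ge4$ and $k\le m/4$. Put $c=e^{-32}$ and $r=\min(c,p_*y)$. Then
$$\mathrm{vol}_P(U)\le\max\{cm,\ c^2s^2/p_*\}=c^2m/r.$$
The graph $Z[U]$ has a spanning tree. Apply (A.2) with $a=m/(rk)\ge1$. The expected number of $k$-vertex trees in $Z$ with $P$-volume at most $c^2m/r$ is at most
$$n\Big(\frac{em}{rk}\Big)^k\le n\,e^mr^{-m/4}.$$

Given such a tree, the other cells spanned by its vertices have total mean at most $\min(c^2m/r,\ p_*k^2)\le rm$. Here we use the first bound if $r=c$, and the second, with $k\le m/s$, if $r=p_*y$. At least $m/2$ of these cells must be observed, which has probability at most $(2er)^{m/2}$.

Summing over $k\le m\le e^m$, the probability of a violation with a given $m$ is at most
$$n(e^3r^{1/4})^m\le n\,e^{-m}r^{m/8}.$$
Finally,
$$m\log\frac1r\ge s^2y\max\Big\{1,\ \log\frac1{p_*}-\log y\Big\}\ge\frac{s^2}2\Big(y+\log\frac1{p_*}-\log y\Big)\ge\frac{s^2}2\log\frac e{p_*}\ge16L.$$
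The total probability is therefore at most $ne^{-2L}\sum_{m\ge1}e^{-m}\le e^{-L}$. ∎
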